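# One-bit Compressed Sensing: How Sparse Can the Measurement Matrix Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopi, Netrapalli, Jain and Nori (2013) recover the support of a $k$-sparse vector $x\in\mathbb R^n$ from $\mathrm{sign}(Ax)$ with sparse matrices, but use dense ones to recover the vector to accuracy $\epsilon$. We ask whether this density is necessary. For universal recovery of signed vectors, it is: however many rows $A$ has, *every column* needs $\Omega(k/\epsilon+k\log(n/k))$ non-zeros. This is tight up to a logarithmic factor. For non-negative vectors, or when the comparators have fixed thresholds, we construct universal matrices with near-optimally many rows and about $\sqrt k/\epsilon$ non-zeros per column. With thresholds, this is optimal up to logarithms when $\epsilon\ge k^{-1/2}$ and $n$ is large. Without universality, about $1/\epsilon$ non-zeros per column are necessary and sufficient.

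## 1. Introduction

A one-bit sensor forms linear combinations of the coordinates of a signal and records only their signs (Boufounos & Baraniuk, 2008):
$$b=\mathrm{sign}(Ax),\qquad A\in\mathbb R^{m\times n}.$$
Schemes are usually compared by the number of rows, the decoding time, and universality, meaning that one matrix serves all signals. We study a fourth parameter, the *column weight*: the number of non-zeros in a column. It counts the comparators to which a coordinate is wired, and the sums that must be updated when that coordinate changes.

The two halves of Gopi et al. (2013) differ sharply in this respect. Their union free and expander matrices for support recovery have column weight $O(k\log n)$. Their matrices for approximate recovery have a Gaussian factor or block. Can sparse matrices do the second job too?

The answer depends on the two distinctions in their Table 1: whether the scheme is universal, and whether negative entries are allowed.

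**Table 1.** Column weight for approximate recovery. The last three upper bounds use $\widetilde O(\frac k\epsilon\log n)$ rows. Bounds marked † assume $n>2mk$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Universal, signed | $\Omega(\frac k\epsilon+k\log\frac nk)$ | $O(\frac k\epsilon\log\frac n\epsilon)$ (Jacques et al., 2013) |
| Universal, signed, with thresholds | $\min\{k,\frac{\sqrt k}{2\epsilon}\}$ † | $\widetilde O(\frac{\sqrt k}\epsilon\log n)$ |
| Universal, non-negative | $\min\{k,\frac15(\frac{\sqrt k}{\epsilon})^{2/3}\}$ † | $\widetilde O(\frac{\sqrt k}\epsilon\log n)$ |
| Not universal, signed | $\Omega(\frac1\epsilon)$ | $\widetilde O(\frac1\epsilon\log n)$ |

### 1.1. Lower Bounds

**Existing work:** Acharya et al. (2017) proved that universal approximate recovery needs $\Omega(k/\epsilon+k\log(n/k))$ rows.

**Our results:** The same bound holds for the rows that meet any single coordinate. The main tool is a new theorem on covering a spherical shell by planks.

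### 1.2. Sparse Constructions

**Existing work:** The near-optimal schemes of Jacques et al. (2013) and Gopi et al. (2013) are dense. Flodin et al. (2019) keep a Gaussian stage even for non-negative signals.

**Our results:** We follow the two-stage form $A=A_2A_1$ of Gopi et al., taking for $A_1$ a stack of expanders and for $A_2$ a tree of comparisons. For non-negative signals this saves a factor of about $\sqrt k$, which is impossible for signed ones. By contrast, the corresponding gap in the number of rows for support recovery was removed by Acharya et al.

**Notation:** Signs lie in $\{-1,0,1\}$, $\|\cdot\|$ is the Euclidean norm, and $|x|$ is the entrywise absolute value. We write $N(i)$ for the set of rows in which column $i$ is non-zero. $\widetilde O$ hides powers of $\log k+\log\log n$. Throughout, $3\le k\le n$ and $0<\epsilon<1/10$.

## 2. Related Work

The closest results concern linear measurements. Nelson & Nguyễn (2013) showed that restricted isometries with $O(k\log(n/k))$ rows have some column of weight $\Omega(k\log(n/k))$, for $k<n/\mathrm{polylog}\,n$. Theorem 3 shares their idea of adding columns that reinforce each other in a few rows.

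Our first stage uses three known ideas: the collision estimate for expanders (Berinde, Gilbert et al., 2008), iterated medians with hard thresholding (Berinde, Indyk & Ružić, 2008), and one sketch per scale (Gilbert et al., 2007). In the one-bit setting, Nakos (2017) uses hashing to find large coordinates quickly, and Knudson et al. (2016) use thresholds to estimate norms. We know of no earlier lower bounds on column weight for approximate one-bit recovery.

## 3. Lower Bounds

**Problem statement:** We call $A$ an *$\epsilon$-recovery matrix* for a class of non-zero signals if some decoder maps $\mathrm{sign}(Ax)$ to a point within $\epsilon$ of $x/\|x\|$, for every $x$ in the class. We call $(A,\tau)$ a *threshold scheme* if some decoder maps $\mathrm{sign}(Ax-\tau)$ to a point within $\epsilon$ of $x$, for every $k$-sparse $x$ with $\|x\|\le1$. How small can $|N(i)|$ be?

### 3.1. Signed Signals

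#### 3.1.1. Planks Background

A plank is the region between two parallel hyperplanes. Bang (1951) proved that planks covering a ball have total width at least its diameter. We need a bound that grows with the dimension, for planks that are thin compared with their distance from the origin.

**Theorem 1.** *Let $0<\delta\le1/2$ and $a_1,\dots,a_d\in\mathbb R^K$. If the planks $\{y:|\langle a_r,y\rangle-1|<\delta\}$ cover the shell $\{1/2\le\|y\|\le2\}$, then $d>K/(36\delta)$.*

This is a real counterpart of Jamison's theorem (1977) that $K(q-1)$ hyperplanes missing the origin are needed to cover $\mathbb F_q^K\setminus\{0\}$. The proof combines Bang's maximization argument with a regularized form of the change of inner product of Barthe (1998) and Forster (2002). All proofs are in the supplementary material.

#### 3.1.2. Planks from a Column

Fix a column $i$, and put $\psi_r(y)=(Ay)_r/A_{ri}$ for $r\in N(i)$.

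**Lemma 1.** *Let $A$ be an $\epsilon$-recovery matrix for $k$-sparse signals, and let $5\epsilon<\delta\le1/2$. For every $(k-1)$-sparse $y$ with $y_i=0$ and $1/2\le\|y\|\le2$, some $r\in N(i)$ has $|\psi_r(y)-1|<\delta$.*

**Theorem 2.** *Every column of an $\epsilon$-recovery matrix for $k$-sparse signals has weight at least*
$$\max\Big\{\frac{k-1}{180\,\epsilon},\ \frac k{16}\log_2\frac n{2k}\Big\}.$$

#### 3.1.3. Discussion

Theorem 2 assumes nothing about $m$ or the entries. No such statement holds for linear measurements, where the identity matrix recovers everything.

A matrix with $O(\frac k\epsilon\log\frac n\epsilon)$ rows must therefore have an $\Omega(1/\log\frac n\epsilon)$ fraction of non-zeros in each column. Also, no choice of real weights on the union free or expander matrices of Gopi et al. gives error $o(1/\log n)$.

The indistinguishable signals in the proof have equal supports, so telling the decoder the support does not help.

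### 3.2. Thresholds and Non-negative Signals

Here we use the following result.

**Lemma 2** (Ball, 1991, Theorem 8 with equal weights). *Let $M$ be a real $d\times d$ matrix with unit diagonal, $\mu\in\mathbb R^d$ and $\delta>0$. Some $\lambda$ with $\|\lambda\|^2\le d\delta^2$ satisfies $|(M\lambda)_r-\mu_r|\ge\delta$ for all $r$.*

The *relative width* of a plank is its width divided by that of a given convex body in the same direction. Bang's affine plank conjecture states that planks covering the body have total relative width at least one. It is open; see Bakaev & Yehudayoff (2026).

**Theorem 3.** *All but at most $2mk$ columns of $A$ have weight at least:*

*(a) $\min\{k,\sqrt k/(2\epsilon)\}$, if $(A,\tau)$ is a threshold scheme;*

*(b) $\min\{k,(k/\epsilon^2)^{1/3}/5\}$, if $A$ is an $\epsilon$-recovery matrix for non-negative $k$-sparse signals;*

*(c) $\min\{k/2-2,\sqrt k/(10\epsilon)\}$ in the setting of (b), if the affine plank conjecture holds.*

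Without universality, only a simple bound remains.

**Proposition 1.** *If a random matrix with column weights at most $d$ allows each fixed $2$-sparse signal to be $\epsilon$-recovered with probability at least $1/2$, then $d\ge1/(8\epsilon)-1$.*

## 4. Approximate Recovery with Sparse Matrices

**Problem statement:** For $n\ge8k$, design matrices with $\widetilde O(\frac k\epsilon\log n)$ rows, small column weight and an efficient decoder.

### 4.1. First Stage using Expanders

#### 4.1.1. Expanders Background

A bipartite graph with $n$ left vertices, each of degree $D$, is an $(\ell,\alpha)$-expander if $|N(S)|\ge(1-\alpha)D|S|$ for every left set $S$ of size at most $\ell$. We call its right vertices *buckets*.

**Lemma 3** (Berinde & Indyk, 2008). *For $\ell\le n/2$ and $0<\alpha<1$, there is an $(\ell,\alpha)$-expander with $D=O(\alpha^{-1}\log n)$ and $O(\ell\alpha^{-2}\log n)$ buckets.*

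#### 4.1.2. Expander based Sensing Matrix

Let $J=\lceil\log_2k\rceil+1$ and $\gamma=1/(2400\sqrt J)$. The *levels* are $s=1,2,4,\dots,s^*$, where $s^*=2^{J-1}\in[k,2k)$. At level $s$, take a $(2s,\alpha_s)$-expander with $\alpha_s=\gamma\sqrt{s/k}$.

Stack their adjacency matrices to form $A_1$. It has $B=O(k\log^2k\log n)$ rows and $D=O(\sqrt{k\log k}\,\log n)$ ones per column.

**Recovery algorithm:** Low levels estimate every coordinate coarsely. High levels are more accurate, but may fail on a few coordinates. The decoder adds up the corrections between successive levels, after clipping the largest.

> **Algorithm 1** Multi-level median decoding
>
> **input** $z\in\mathbb R^B$, accuracy $\eta$
>
> Set $\hat x\leftarrow0$ and repeat $\lceil\log_2(1/\eta)\rceil$ times:
> 1. Let $\mu^s_i$ be the median of $z-A_1\hat x$ over the level-$s$ buckets of $i$.
> 2. For $s<s^*$, let $\rho_s$ be the $6s$-th largest entry of $|\mu^{2s}-\mu^s|$. Obtain $c^s$ by clipping the entries of $\mu^{2s}-\mu^s$ to $[-\rho_s,\rho_s]$.
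> 3. Put $u=\mu^1+\sum_{s<s^*}c^s$. Replace $\hat x$ by $\hat x+u$ restricted to its $k$ entries of largest magnitude.
>
> **output** $\hat x$

**Theorem 4.** *Let $x$ be $k$-sparse, $0<\eta<1$, $\xi\ge0$, and suppose $|z-A_1x|\le\eta A_1|x|+\xi$ entrywise. Then Algorithm 1 returns $\hat x$ with*
$$\|\hat x-x\|\le209\sqrt J\,(\eta\|x\|+\xi\sqrt k).$$

### 4.2. Second Stage using Comparisons

Set $\eta=\epsilon/(1000\sqrt J)$. For $0<\beta<1$ and $\Lambda\ge2$, let $\Gamma(\beta,\Lambda)$ consist of the numbers $\pm((1+\beta)^j-1)/\Lambda$, $j=0,1,\dots$, that lie in $[-\Lambda,\Lambda]$. It has $O(\beta^{-1}\log\Lambda)$ points. Rounding $p\in[-\Lambda,\Lambda]$ towards zero in this grid gives $\hat p$ with
$$|\hat p|\le|p|,\qquad|\hat p-p|\le\beta(|p|+1/\Lambda).\tag{1}$$

With thresholds, we compare every bucket with every point of $\Gamma(\eta,2\sqrt k)$. Without them, buckets must be compared with one another. Comparing each with the sum of all buckets would make $A$ dense, so we use a tree.

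**Construction of the measurement matrix:** Place the buckets at the leaves of a binary tree of depth $h=\lceil\log_2B\rceil$. Give each bucket $b$ an independent uniform weight $g_b\in[1,2]$. Random weights prevent cancellation, as in Section 3.1.3 of Gopi et al. For a node $v$, let
$$Z_v=\sum_{b\text{ below }v}g_b\,(A_1x)_b .$$
Put $L=800B^2$ and $\Gamma=\Gamma(\eta/h,\,2DkL^2)$. We measure $\mathrm{sign}(Z_v)$ for every node $v$. We also measure $\mathrm{sign}(Z_u-tZ_v)$ for every child $u$ of $v$ and every $t\in\Gamma$.

> **Algorithm 2** Reading the tree
>
> **input** the measured signs
> 1. For each node $u$ with parent $v$, set $\hat p_u=0$ if $Z_v=0$. Otherwise, use the signs to round $p_u=Z_u/Z_v$ towards zero in $\Gamma$.
> 2. For each bucket $b$, set $z_b=\mathrm{sign}(Z_{\rm root})\,g_b^{-1}\prod_u\hat p_u$, where $u$ runs over the non-root nodes on the path to $b$.
>
> **output** $z$

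**Theorem 5.** *Each of the following exists with $m=\widetilde O(\frac k\epsilon\log n)$:*

*(a) a threshold scheme of column weight $\widetilde O(\frac{\sqrt k}\epsilon\log n)$;*

*(b) an $\epsilon$-recovery matrix for non-negative $k$-sparse signals, of column weight $\widetilde O(\frac{\sqrt k}\epsilon\log n)$;*

*(c) a random matrix of column weight $\widetilde O(\frac1\epsilon\log n)$ that allows each fixed non-zero $k$-sparse signal to be $\epsilon$-recovered with probability at least $0.98$.*

*Decoding takes time $O(m)+\widetilde O(n\sqrt k\log n\log\frac1\epsilon)$.*

**Discussion:** Beyond logarithmic factors, two gaps remain. For non-negative signals, the matching lower bound is conditional on Bang's conjecture. For $\epsilon\ll k^{-1/2}$, Theorem 3 stops at $k$, so it does not match (a) or (b). For constant $\epsilon$ and $n$ a large power of $k$, the non-universal, non-negative and signed problems are nevertheless unconditionally separated by powers of $k$.

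## References

- Acharya, Bhattacharyya, Kamath. Improved bounds for universal one-bit compressive sensing. *ISIT*, 2017.
- Bakaev, Yehudayoff. A note on the affine plank conjecture. arXiv:2602.20290, 2026.
- Ball. The plank problem for symmetric bodies. *Invent. Math.*, 1991.
- Bang. A solution of the "plank problem". *Proc. AMS*, 1951.
- Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- Berinde, Gilbert, Indyk, Karloff, Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
- Berinde, Indyk. Sparse recovery using sparse random matrices, 2008.
- Berinde, Indyk, Ružić. Practical near-optimal sparse recovery in the L1 norm. *Allerton*, 2008.
- Boufounos, Baraniuk. 1-bit compressive sensing. *CISS*, 2008.
- Flodin, Gandikota, Mazumdar. Superset technique for approximate recovery in one-bit compressed sensing. *NeurIPS*, 2019.
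- Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- Foucart, Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Gilbert, Strauss, Tropp, Vershynin. One sketch for all: fast algorithms for compressed sensing. *STOC*, 2007.
- Gopi, Netrapalli, Jain, Nori. One-bit compressed sensing: provable support and vector recovery. *ICML*, 2013.
- Jacques, Laska, Boufounos, Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory*, 2013.
- Jamison. Covering finite fields with cosets of subspaces. *JCTA*, 1977.
- Knudson, Saab, Ward. One-bit compressive sensing with norm estimation. *IEEE Trans. Inf. Theory*, 2016.
- Nakos. One-bit ExpanderSketch for one-bit compressed sensing. arXiv:1711.04049, 2017.
- Nelson, Nguyễn. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

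# Supplementary Material

## A. Proofs for Section 3

If $y_i=0$ and $\|y\|=\varrho>0$, the normalizations of $y+te_i$ and $y+t'e_i$ are at distance at least the sine of their angle, which is
$$\frac{|t-t'|\,\varrho}{\sqrt{(t^2+\varrho^2)(t'^2+\varrho^2)}}.\tag{2}$$
If one output is $\epsilon$-accurate for both signals, this is at most $2\epsilon$.

### A.1. Proof of Theorem 1

Clearly $d\ge1$. Put $\kappa=d/K$ and suppose $\delta\kappa\le1/36$. We find an uncovered point of the shell.

*Step 1: choosing a norm.* Minimize
$$G(Q)=\sum_{r=1}^d\log\big(a_r^\top Qa_r+\tfrac1{16}\big)-\kappa\log\det Q$$
over symmetric matrices $0\prec Q\preceq I$. A minimizer $Q$ exists because $G\to\infty$ as $\det Q\to0$. Write $\sigma_r^2=a_r^\top Qa_r$ and $\|y\|_Q^2=y^\top Q^{-1}y\ge\|y\|^2$.

For any $y$, the matrix $Q-t\,yy^\top$ is feasible for small $t>0$. The derivative of $G$ in this direction is therefore non-negative:
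$$\sum_r\frac{\langle a_r,y\rangle^2}{\sigma_r^2+1/16}\le\kappa\|y\|_Q^2 .$$
With $R=\{r:\sigma_r\ge1/4\}$, it follows that
$$\sum_{r\in R}\frac{\langle a_r,y\rangle^2}{\sigma_r^2}\le2\kappa\|y\|_Q^2 .\tag{3}$$

The derivative of $G((1+t)Q)$ at $t=0$ is $\sum_r\sigma_r^2/(\sigma_r^2+1/16)-d<0$. So $(1+t)Q$ is infeasible for small $t>0$, which means that $Q$ has eigenvalue $1$. Let $y_0$ be a corresponding eigenvector with $\|y_0\|=\|y_0\|_Q=1$.

*Step 2: choosing a point.* Define
$$F(y)=\sum_{r\in R}\frac{4\delta}{\sigma_r^2}\big(\langle a_r,y\rangle-1\big)_+-\frac12\|y-y_0\|_Q^2 .$$
Since $(t-1)_+\le t^2/4$, inequality (3) bounds the sum by $2\delta\kappa\|y\|_Q^2\le\|y\|_Q^2/18$. Hence $F$ attains its maximum at some $y$.

From $F(y)\ge F(y_0)\ge0$ we get
$$\|y-y_0\|_Q\le\tfrac13\|y\|_Q\le\tfrac13\big(1+\|y-y_0\|_Q\big).$$
Thus $\|y-y_0\|\le\|y-y_0\|_Q\le1/2$. So $y$ lies in the shell, and $\|y\|_Q\le3/2$.

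*Step 3: no plank contains $y$.* If $r\notin R$, then $|\langle a_r,y\rangle|\le\sigma_r\|y\|_Q\le3/8<1-\delta$.

If $r\in R$, put $v=2\delta Qa_r/\sigma_r^2$, so that $\langle a_r,v\rangle=2\delta$ and $\|v\|_Q^2=4\delta^2/\sigma_r^2$. Every summand of the sum in $F$ is convex and so has a non-negative second difference. Keeping only the $r$-th gives
$$0\ge F(y+v)+F(y-v)-2F(y)\ge\frac{4\delta}{\sigma_r^2}\big(2\delta-|\langle a_r,y\rangle-1|\big)-\frac{4\delta^2}{\sigma_r^2}.$$
Therefore $|\langle a_r,y\rangle-1|\ge\delta$. ∎

### A.2. Proof of Lemma 1

For $r\in N(i)$ we have $(A(y-te_i))_r=A_{ri}(\psi_r(y)-t)$, and the other rows do not depend on $t$. If the lemma fails, all signals $y-te_i$ with $|t-1|<\delta$ have the same measurements. Letting $t$ approach the two endpoints, (2) gives
$$2\epsilon\ge\frac{2\delta\varrho}{9/4+\varrho^2}\ge\frac{2\delta}5,$$
since $\varrho=\|y\|\in[1/2,2]$. This contradicts $\delta>5\epsilon$. ∎

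### A.3. Proof of Theorem 2

Let $d=|N(i)|$. Restrict the $\psi_r$ to any $k-1$ coordinates other than $i$. Lemma 1 and Theorem 1 give $d>(k-1)/(36\delta)$. Letting $\delta\downarrow5\epsilon$ proves the first bound.

For the second, assume $n\ge2k$ and put $\ell=\lfloor(k-1)/2\rfloor\ge k/4$. There is a family of at least
$$\Big(\frac{n-1}{4\ell}\Big)^{\ell/2}\ge\Big(\frac n{2k}\Big)^{k/8}$$
subsets of $[n]\setminus\{i\}$, each of size $\ell$, with pairwise intersections smaller than $\ell/2$ (Foucart & Rauhut, 2013, Lemma 10.12). Their normalized indicator vectors have pairwise distances in $[1,2]$.

Colour each such vector $w$ by the tuple $(\lfloor2\psi_r(w)\rfloor\bmod4)_{r\in N(i)}$. If $w\ne w'$ had the same colour, each $|\psi_r(w-w')|$ would be below $1/2$ or above $3/2$. This contradicts Lemma 1 with $\delta=1/2$. Hence $4^d\ge(n/2k)^{k/8}$. ∎

### A.4. Proof of Theorem 3

In each row, mark the columns of the $k$ largest positive entries and of the $k$ most negative entries, marking all of a given sign if there are fewer. At most $2mk$ columns are marked.

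Let $i$ be unmarked, with weight $d$. Then $d\ge1$, since otherwise $x_i$ has no effect on the measurements. For each $r\in N(i)$ there is a set $C_r$ of $k$ columns $j\ne i$ with $A_{rj}/A_{ri}\ge1$.

We may assume $d\le k-1$. Put $q=\lfloor(k-1)/d\rfloor\ge k/(2d)$, and greedily choose disjoint sets $S_r\subseteq C_r$ of size $q$. Let $w_r$ be the positive multiple of the indicator of $S_r$ with $\psi_r(w_r)=1$. The $w_r$ are orthogonal, and $\|w_r\|^2\le1/q\le2d/k$. The matrix $M_{rs}=\psi_r(w_s)$ has unit diagonal.

**(a)** Apply Lemma 2 with $\mu_r=\tau_r/A_{ri}$ and $\delta=\min\{1/2,\sqrt k/(2d)\}$. The vector $y=\sum_s\lambda_sw_s$ satisfies $\|y\|^2\le2d^2\delta^2/k\le1/2$. The signals $y+te_i$ with $|t|<\delta$ are $k$-sparse, lie in the unit ball, and have the same measurements. So $\delta\le\epsilon$, which gives $d\ge\sqrt k/(2\epsilon)$.

**(b)** Suppose $y\ge0$ is $(k-1)$-sparse, $y_i=0$, and $|\psi_r(y)|\ge1$ for all $r\in N(i)$. Then the signals $y+te_i$ with $0\le t<1$ have the same measurements. By (2), $(1+\|y\|^2)^{-1/2}\le2\epsilon$, so
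$$\|y\|^2\ge\frac3{16\epsilon^2}.\tag{4}$$

Apply Lemma 2 with $\delta=1$ and $\mu_r=-2\sqrt d\sum_sM_{rs}$. Since $|\lambda_s|\le\sqrt d$, the vector $y=\sum_s(2\sqrt d+\lambda_s)w_s$ has the required properties. Its coefficient vector has norm at most $3d$, so $\|y\|^2\le18d^3/k$. Now (4) gives $d^3\ge k/(96\epsilon^2)$.

**(c)** Assume $d\le k/2-2$, and redefine $w_r$ as the indicator of $C_r$ divided by $k$. With respect to the simplex $\{\lambda\ge0:\sum_s\lambda_s\le3d\}$, each plank $|\psi_r(\sum_s\lambda_sw_s)|\le1$ has relative width at most $2/(3d)$. The conjecture therefore yields $y\ge0$ with all $|\psi_r(y)|>1$, $\|y\|_1\le3d$ and $\|y\|_\infty\le3d/k$.

Consider the polytope of vectors in $[0,6d/k]^{[n]\setminus\{i\}}$ with the same coordinate sum and the same values $\psi_r$ as $y$. A vertex $y'$ has at most $k/2$ coordinates at the upper bound, and at most $d+1$ strictly between the bounds. So $y'$ is $(k-1)$-sparse and $\|y'\|^2\le18d^2/k$. Now (4) gives $d^2\ge k/(96\epsilon^2)$. ∎

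### A.5. Proof of Proposition 1

Take $x=te_1+e_2$ with $t$ uniform in $[0,1]$. By averaging, some fixed matrix and decoder succeed with probability at least $1/2$. Apart from finitely many $t$, there are at most $d+1$ sign patterns. By (2), the output for one pattern is accurate on a set of $t$ of diameter at most $4\epsilon$. Hence $4\epsilon(d+1)\ge1/2$. ∎

## B. Proofs for Section 4

### B.1. Medians on One Level

**Lemma 4.** *Let $E$ be the matrix of a $(2s,\alpha)$-expander with $\alpha\le1/16$. Suppose $|z-Ev|\le Ew+\xi$ entrywise, with $w\ge0$. Let $\mu_i$ be the median of $z$ over the buckets of $i$. Then fewer than $s$ indices violate*
$$|\mu_i-v_i|\le w_i+\xi+16\alpha(\|v\|_1+\|w\|_1)/s .$$

*Proof.* Let $D_0$ be the left degree and $p=|v|+w$. For a bucket $b$ of $i$,
$$|z_b-v_i|\le w_i+\xi+\sum_{j\ne i:\ b\in N(j)}p_j .$$

Let $S$ be any set of $s$ indices. At least $(1-2\alpha)sD_0$ buckets have exactly one neighbour in $S$. Order the other indices by decreasing $p_j$ and cut them into blocks $T_1,T_2,\dots$ of size $s$, the last possibly smaller. By the expansion of $S\cup T_l$, each block sends at most $2\alpha sD_0$ edges into $N(S)$.

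Discard the buckets adjacent to $T_1$. For $l\ge2$ and $j\in T_l$, we have $p_j\le s^{-1}\sum_{j'\in T_{l-1}}p_{j'}$. So these blocks send total mass at most $2\alpha D_0\|p\|_1$ into $N(S)$. Discard also the buckets that receive more than $16\alpha\|p\|_1/s$ of this mass; there are at most $sD_0/8$ of them.

At least $(1-4\alpha-1/8)sD_0>sD_0/2$ buckets with a unique neighbour in $S$ remain. Some $i\in S$ thus keeps more than half of its buckets, and its median obeys the bound. So no set of $s$ indices consists entirely of violators. ∎

### B.2. Proof of Theorem 4

Consider one iteration. Put $v=x-\hat x$, $w=\eta|x|$, $\nu=\eta\|x\|+\xi\sqrt k$ and $\Delta=23\gamma\|v\|+2\nu$. Say that $i$ *fails at level $s$* if $|\mu_i^s-v_i|>\Delta/\sqrt s$.

We have $\|v\|_1\le\sqrt{2k}\|v\|$, $\|w\|_1\le\sqrt k\|w\|$ and $s<2k$. Also, fewer than $s$ indices have $w_i>\|w\|/\sqrt s$. Applying Lemma 4 to $z-A_1\hat x$, at most $2(s-1)$ indices fail at level $s$. In particular, none fails at level $1$. Fewer than $6s$ fail at level $s$ or $2s$, so $\rho_s\le2\Delta/\sqrt s$.

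For $s<s^*$, let $X_s$ be the set of indices that are clipped in $c^s$ or fail at level $2s$. Then $|X_s|\le10s$. If $s$ is the first level with $i\in X_s$, the earlier corrections telescope to $\mu_i^s$, and $i$ does not fail at level $s$. Hence
$$|u_i-v_i|\le\frac\Delta{\sqrt s}+\sum_{\text{levels }s'\ge s}\frac{2\Delta}{\sqrt{s'}}\le\frac{8\Delta}{\sqrt s}.$$
If $i$ lies in no $X_s$, then $u_i=\mu_i^{s^*}$ and $|u_i-v_i|\le\Delta/\sqrt k$. So for every set $T$ of at most $2k$ indices,
$$\|(u-v)_T\|^2\le640(J-1)\Delta^2+2\Delta^2\le(26\sqrt J\,\Delta)^2 .$$

Let $x^+$ be the next iterate and $T=\mathrm{supp}(x)\cup\mathrm{supp}(x^+)$. Since $x^+$ is a best $k$-term approximation of $(\hat x+u)_T=x+(u-v)_T$,
$$\|x^+-x\|\le2\|(u-v)_T\|\le52\sqrt J\,\Delta\le\tfrac12\|\hat x-x\|+104\sqrt J\,\nu .$$
The final error is at most $\eta\|x\|+208\sqrt J\,\nu\le209\sqrt J\,\nu$. ∎

### B.3. The Tree

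This subsection applies to any $0/1$ matrix $A_1$ with $B$ rows and $D$ ones per column. Call $x$ *balanced* if $A_1x\ne0$ and $|Z_u|\le L|Z_v|$ whenever $u$ lies below $v$. In that case $Z_{\rm root}\ne0$.

**Lemma 5.** *Every non-zero $x\ge0$ is balanced. Any fixed $x$ with $A_1x\ne0$ is balanced with probability at least $0.99$. If $x$ is balanced and $k$-sparse, and $x'=x/|Z_{\rm root}|$, then the output of Algorithm 2 satisfies*
$$|z-A_1x'|\le\eta|A_1x'|+\eta\|x'\|/\sqrt k,$$
*and $z_b=0$ whenever $(A_1x)_b=0$.*

*Proof.* For $x\ge0$ we have $0\le Z_u\le Z_v$.

In general, let $H_v$ be the largest $|(A_1x)_b|$ below $v$. Conditioning on all weights except that of a maximizing bucket gives
$$\Pr\big[|Z_v|<H_v/(400B)\big]\le1/(200B).$$
There are fewer than $2B$ nodes, and $|Z_u|\le2BH_v$ for $u$ below $v$. A union bound proves the second claim.

Now let $x$ be balanced. If $Z_b=0$, the first node with value zero on the path to $b$ has $\hat p_u=0$, so $z_b=0$.

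Otherwise all values on the path are non-zero. For a node $u$ on it with parent $v$, the other ratios multiply to $(Z_v/Z_{\rm root})(Z_b/Z_u)$, which has magnitude at most $L^2$. Replacing the factors one at a time and using (1),
$$\Big|\prod_u\hat p_u-\frac{Z_b}{Z_{\rm root}}\Big|\le\sum_u|\hat p_u-p_u|\prod_{u'\ne u}|p_{u'}|\le\eta\Big(\Big|\frac{Z_b}{Z_{\rm root}}\Big|+\frac1{2Dk}\Big).$$
Divide by $g_b\ge1$. Finally, $|Z_{\rm root}|\le2D\sqrt k\|x\|$ gives $1/(2Dk)\le\|x'\|/\sqrt k$. ∎

### B.4. Proof of Theorem 5

**(a)** Every bucket has magnitude at most $\|x\|_1\le\sqrt k$. By (1), the comparisons give $z$ as in Theorem 4 with $\xi\le\eta/\sqrt k$. The error is at most $418\sqrt J\eta<\epsilon$. There are $O(B\eta^{-1}\log k)$ rows, and the column weight is $O(D\eta^{-1}\log k)$.

**(b)** Fix any weights and run Algorithms 2 and 1. Lemma 5 and Theorem 4 give $\|\hat x-x'\|\le\epsilon\|x'\|/2$, so $\hat x/\|\hat x\|$ is within $\epsilon$ of $x/\|x\|$.

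Here $|\Gamma|=\widetilde O(1/\epsilon)$, and there are $O(B|\Gamma|)$ rows. A coordinate lies below at most $D(h+1)$ nodes, each responsible for at most $2|\Gamma|+1$ rows. This gives the stated column weight.

**(c)** Replace $A_1$ by the matrix of $D=\lceil4\ln(100n)\rceil$ independent uniform hash functions from $[n]$ to $[10k]$. A given bucket of $i$ contains another coordinate of $\mathrm{supp}(x)$ with probability at most $1/10$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every $i$ has more than $D/2$ buckets with no such coordinate.

On this event $A_1x\ne0$, so $x$ is balanced with conditional probability at least $0.99$. Let $\hat x_i$ be the median of $z$ over the buckets of $i$. By Lemma 5, $\hat x$ vanishes off $\mathrm{supp}(x)$, and $|\hat x_i-x'_i|\le\eta|x'_i|+\eta\|x'\|/\sqrt k$ on it. Thus $\|\hat x-x'\|\le2\eta\|x'\|$. Rows and column weights are counted as in (b).

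In all three cases, reading the signs takes time $O(m)$. Each iteration of Algorithm 1, and the single round of medians in (c), takes time $O(nD+B)$ by linear-time selection. ∎
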